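\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pt{\widetilde{\mathbb{P}}}
\def\Nc{\mathcal{N}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Ec{\mathcal{E}}
\def\Cc{\mathcal{C}}
\def\eps{\varepsilon}
\def\dist{\mathrm{dist}}
\def\one{\mathbf{1}}

\begin{document}

\title{Near-Optimal Dynamic Intrusion Detection\\ in Networks Where Intrusions Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intrusion detection system can probe and repair $K$ of the $N$ components of a network in each slot, and it sees only what it probes. With independent components, this is a restless bandit whose Whittle index was found by Liu and Zhao. We study the problem when abnormal components also attack their neighbors. The network is any graph of bounded degree, the external attack probabilities are arbitrary numbers no smaller than $q$, and the spreading probabilities are bounded away from zero. We show that it suffices to survey components at fixed random rates and to trace the neighbors of each anomaly within the slot. With $O(K\log^2(1/q)+\min\{1/q,\sqrt N\}\log(1/q))$ probes per slot, a policy of this form matches any adaptive policy with $K$ probes, within a factor $1+\eps$, on every component simultaneously. The rates come from a convex relaxation, and a policy competitive with the optimum can be computed in polynomial time for a further factor $O(\log N)$ in probes. In homogeneous networks, the policy needs no knowledge of the attack parameters. On the $d$-dimensional lattice, the critical probing budget is $\Theta(Nq^{(d+1)/(2d+1)})$, whereas every schedule that ignores its observations needs $\Omega(Nq^{1/(d+1)})$ probes.
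\end{abstract}

\section{Introduction}
An Intrusion Detection System (IDS) in a large network can examine only a few components at a time. It must decide where to look, using nothing but the outcomes of its earlier probes. Liu and Zhao~\cite{LZ} cast this decision as a Restless Multi-Armed Bandit (RMAB). They obtained the Whittle index in closed form and proved that, for identical components, it yields an optimal policy that can be run without knowing the attack statistics.

The bandit formulation requires the components to be attacked independently. An intruder who controls one host, however, can use it to attack the next. This lateral movement changes the problem in three ways. An undetected intrusion becomes more expensive to remove. A positive probe carries information about other components. Finally, some parts of the network may be impossible to keep clean with the available budget. The sufficient statistic is now a distribution on $2^N$ configurations, and Whittle's decomposition into single arms is lost.

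In this paper, we ask whether a simple policy can still be near-optimal. We show that it can, on every network of bounded degree, if it is given moderately more probes than the policy it is compared with.

\subsection{Main Results}
First, we construct a convex relaxation with three variables per component that is satisfied by every adaptive policy (Theorem~\ref{thm:relax}). It takes the place of Whittle's relaxation. Its basis is that no policy can react to an intrusion before probing a component that the intrusion has reached. The early growth of an intrusion can therefore be bounded from below using only the long-run probing rates.

Second, we analyze a \emph{survey-and-trace} policy under a hard limit on the number of probes in each slot (Theorem~\ref{thm:policy}). The only memory that it carries between slots is one counter. The difficulty is that intrusions merge, so one detection can start a long trace. We prove an exponential tail bound on the total work.

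Third, we combine the two to obtain our main result (Theorem~\ref{thm:main}). Let $q$ be a lower bound on the external attack probabilities. For any policy with budget $K$, there is a survey-and-trace policy with budget
\[
O\big(K\log^2(1/q)+\min\{1/q,\sqrt N\}\log(1/q)\big)
\]
under which each component is abnormal at most $1+\eps$ times as often. Once $K\ge\min\{1/q,\sqrt N\}$, the budget thus grows by a factor $O(\log^2(1/q))$, whatever the size of the network or its costs. A polynomial-time version is given in Theorem~\ref{thm:alg}.

Fourth, we show that in homogeneous networks the policy needs no attack parameters (Theorem~\ref{thm:hom}). For lattices we determine the critical budget, and the optimal cost above it, up to constant factors (Theorem~\ref{thm:torus}). On the square grid, the critical budget is of order $Nq^{3/5}$. It would be of order $Nq$ without spreading, and the cyclic schedule that is optimal for independent components fails below order $Nq^{1/3}$.

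\subsection{Related Work}
The relaxation of Whittle~\cite{Whittle}, the asymptotic theory of~\cite{WW}, and the approximation algorithms of~\cite{GMS} concern independent arms, as does~\cite{LZ}. Defense against hidden attacks that propagate over a network has been modeled as a partially observed control problem; see~\cite{Collins} for a recent example.

The closest theory is on curing epidemics. In~\cite{Borgs}, a drift argument shows that expanders cannot be cured quickly with a sublinear budget. When all states are visible, fast extinction is achieved in~\cite{DOT1} by following an ordering of small cutwidth. A converse for graphs of linear cutwidth is proved in~\cite{DOT2}, and the computation of curing orders is studied in~\cite{Yi}. Our recovery sweep takes its ordering idea from~\cite{DOT1}, and Lemma~\ref{lem:core} is a long-run variant of the expander argument. Hoffmann and Caramanis~\cite{HC} show that cutwidth no longer determines the budget when observations are imperfect. These papers study the time to extinction without external attacks. Here attacks never stop, and the same probes must both find and remove them.

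Adaptive allocation of tests is studied in~\cite{Batlle,Chen}, with guarantees for an information criterion and for a supermodular function of the current infection probabilities, respectively. Static sensor placement is studied in~\cite{Leskovec}. Testing followed by tracing is a classical idea. It has been analyzed in branching models~\cite{Barlow,Bertoin}, and an abrupt transition caused by limited testing was reported in~\cite{Scarselli}. To our knowledge, no earlier result compares such a policy with the optimal adaptive policy in long-run cost on general bounded-degree networks.

Our proofs use the graphical representation of Harris~\cite{Harris}, a discrete form of the insertion argument behind the Mecke formula~\cite{LP}, an induction in the style of Koteck\'y and Preiss~\cite{KP}, and recursive sparse cuts~\cite{LR}. Comparison with an optimum that has fewer resources follows~\cite{KalPruhs}.

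\section{Network Model}\label{sec:model}
The network is a graph $G$ on a set $V$ of $N\ge2$ components, with degrees at most $\Delta\ge1$. We write $\Nc[A]$ for the set $A$ together with its neighbors, and $e(A,B)$ for the number of edges between $A$ and $B$. For a vector $x$, let $x(A)=\sum_{v\in A}x_v$.

A pair $(v,t)$ of a component and a slot is a \emph{site}. Each site carries an \emph{attack} variable $\xi(v,t)$ and, for each neighbor $w$ of $v$, an \emph{arrow} $\omega(v,w,t)$. These are independent Bernoulli variables with means
\[
q_v\ge q\quad\text{and}\quad\beta_{vw}\ge\beta,
\]
where $0<q\le1/2$ and $0<\beta\le1$. An arrow is \emph{open} if it equals $1$.

Let $S_t$ be the set of abnormal components at the start of slot $t$, with $S_1$ arbitrary. A policy with budget $K$ probes at most $K$ components in each slot, one after another. Each probe reveals the state of the component and repairs it, and may be chosen using all earlier observations and private randomness. Let $R_t$ be the part of $S_t$ that is not probed in slot $t$. Then
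\[
S_{t+1}=R_t\cup\{v:\xi(v,t+1)=1\}\cup\{w:\omega(v,w,t)=1\text{ for some }v\in R_t\}.
\]
If $G$ has no edges, these are the Markovian dynamics of~\cite{LZ}, in the variant where a repaired component can be attacked again at once.

Component $v$ costs $c_v\ge0$ per abnormal slot. For a policy $\phi$, define
\[
\pi_v(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\P(v\in S_t),\qquad
J(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_vc_v\P(v\in S_t).
\]
Let $J^*(K)$ be the infimum of $J(\phi)$ over policies with budget $K$, where $1\le K\le N$. We fix an accuracy $\eps\in(0,1/4]$ and put $\ell=\ln(2/q)>1$. Implied constants depend only on $\Delta$, $\beta$ and $\eps$.

\section{A Convex Relaxation}\label{sec:relax}
In this section, we derive constraints that hold for every policy.

\subsection{Free Clusters and Cores}
The \emph{free cluster} of a site $(u,s)$ is the set that an intrusion there would reach without repairs. It is given by $C_{-1}=\emptyset$, $C_0=\{u\}$ and
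\[
C_{a+1}=C_a\cup\{w:\omega(v,w,s+a)=1\text{ for some }v\in C_a\}.
\]
Its law does not depend on $s$, and we write $\E_u$ for the expectation. Its \emph{exposure} to a vector $x$ and its \emph{volume} are
\[
x[a]=\sum_{j=0}^ax(C_j),\qquad \nu_a=\sum_{j=0}^{a-1}|C_j|.
\]
Since $|C_a|\le(\Delta+1)(\nu_a-\nu_{a-1})$ for $a\ge1$, comparison with an integral gives
\begin{equation}\label{eq:vol}
\sum_{a\ge1}|C_a|e^{-\rho\nu_a}\le(\Delta+1)/\rho\qquad\text{for all }\rho>0.
\end{equation}

\begin{definition}
Let $\kappa=48\Delta K\ell/(\beta\eps^2)$. A set $H\subseteq V$ with $|H|\ge2$ is a \emph{core} if $e(A,H\setminus A)\ge\kappa|A|/|H|$ for every $A\subset H$ with $|A|\le|H|/2$.
\end{definition}

\subsection{The Relaxation}
The variables are $x_v\ge0$ and $\pi_v,r_v\in[0,1]$. They stand for the probing rate of $v$ and for its abnormal fractions before and after probing. For a free cluster started at $u$, put
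\[
g_a=\big(1-r_u-3x[a]/\beta\big)^+.
\]
We call $(x,r,\pi)$ \emph{feasible} if the following hold for every $v$, every neighbor $w$ of $v$, every ordering $w_1,w_2,\ldots$ of the neighbors of $v$, and every core $H$:
\begin{align}
&x(V)\le K,\tag{R1}\\
&q_v(1-r_v)\le x_v,\qquad \beta(r_w-r_v)\le x_v,\tag{R2}\\
&r_v\le\pi_v,\qquad q_v+(1-q_v)\sum_ir_{w_i}\beta_{w_iv}\prod_{j<i}(1-\beta_{w_jv})\le\pi_v,\tag{R3}\\
&\sum_uq_u\sum_{a\ge0}\E_u[g_a;\,v\in C_a]\le\pi_v,\tag{R4}\\
&\sum_uq_u\sum_{a\ge0}\E_u[g_a;\,v\in C_a\setminus C_{a-1}]\le x_v,\tag{R5}\\
&r(H)\ge(1-3\eps/4)|H|.\tag{R6}
\end{align}
The feasible set is convex because $g_a$ is convex in $(x,r)$.

\begin{theorem}\label{thm:relax}
For every policy $\phi$ with budget $K$, there is a feasible point with $\pi_v\le\pi_v(\phi)$ for all $v$ and $\sum_vc_v\pi_v\le J(\phi)$.
\end{theorem}
\begin{IEEEproof}
Choose horizons $T\to\infty$ along which the time averages of $\P(v\text{ is probed in slot }t)$, $\P(v\in R_t)$ and $\P(v\in S_t)$ converge for all $v$. Call the limits $x_v$, $r_v$ and $\pi_v$. The two stated inequalities and (R1) hold. Moreover $0\le\pi_v-r_v\le x_v$. All frequencies below are time-averaged probabilities along these horizons.

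Call $v$ \emph{newly abnormal} in slot $t+1$ if $v\in S_{t+1}\setminus R_t$. This has frequency $\pi_v-r_v\le x_v$. Call $v$ \emph{threatened} in slot $t$ if $v\notin R_t$ and some neighbor is in $R_t$. A threatened component becomes newly abnormal with probability at least $\beta$, so it is threatened with frequency at most $x_v/\beta$. Any $v\notin R_t$ becomes newly abnormal with probability at least $q_v$. These facts give (R2).

For (R3), note that $v\in S_{t+1}$ if $v$ is attacked. It also holds if $v$ is not attacked, the first open arrow into $v$ comes from $w_i$, and $w_i\in R_t$. These events are disjoint, and the attack and the arrows are independent of $R_t$.

We turn to (R4) and (R5). Fix a site $(u,s)$ with $s\ge2$ and a possible shape $(C_0,\ldots,C_a)$ of its free cluster. Let $\Cc$ be the event that the cluster has this shape. The \emph{sites of the shape} are the pairs $(w,s+j)$ with $w\in C_j$ and $j\le a$. Let $\Ec$ be the event that none of these sites is abnormal or probed.

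Suppose that $\Ec$ fails and that no site of the shape is probed. Take an earliest abnormal site $(v,s+j)$ of the shape. Either it is newly abnormal, or $v\in R_{s+j-1}$. In the latter case, if $j\ge1$, then $v\notin C_{j-1}$, and a neighbor of $v$ in $C_{j-1}$ is threatened in slot $s+j-1$. Thus $\Ec$ can fail only if $u\in R_{s-1}$ or some site of the shape is probed, newly abnormal or threatened. Averaged over $s$, the frequency of $\Ec$ is therefore at least $g_a$.

Arrows at healthy sites have no effect. Hence changing the arrows at the sites of the shape does not affect $\Ec$, and $\Ec$ is independent of $\Cc$. On $\Ec$ we have $\xi(u,s)=0$. Change this value to $1$ in every outcome of $\Ec\cap\Cc$. The resulting event $\Ec^+$ satisfies
\begin{equation}\label{eq:insert}
\P(\Ec^+)\ge q_u\P(\Cc)\P(\Ec).
\end{equation}
By induction on the successive probes, the change alters no probe or observation up to slot $s+a$, and it adds exactly $C_j$ to $S_{s+j}$. In particular, the members of $C_a\setminus C_{a-1}$ are newly abnormal in slot $s+a$.

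Say that an attacked site \emph{causes} $(v,t)$ if a path of sites leads from it to $(v,t)$, where each step leaves an abnormal unprobed site and either stays at the same component or follows an open arrow. On $\Ec^+$, the site $(u,s)$ causes every site of the shape. No other attacked site does. Indeed, another attack inside the shape, or a step into the shape from outside, would have made a site of the shape abnormal before the change.

For fixed $(v,t)$, consider the events $\Ec^+$ for all $u$, all $a$ and all shapes with $v\in C_a$, taking $s=t-a$. By the uniqueness of the cause, they are disjoint. Each implies $v\in S_t$. Sum~\eqref{eq:insert} over these events with $a\le a_0$, average over $t$, and let $a_0\to\infty$. This gives (R4). Restricting to shapes with $v\notin C_{a-1}$ gives (R5). The following lemma completes the proof.

\begin{lemma}\label{lem:core}
Every core $H$ satisfies (R6).
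\end{lemma}
\begin{IEEEproof}
Let $h=|H|$, $X_t=|R_t\cap H|$ and $\delta=\eps/(12\ell)$. Taking $|A|=1$ in the definition shows that $h\ge\kappa/\Delta$. Hence
\[
\delta h\ge\delta\kappa/\Delta=4K/(\beta\eps)\ge K+2.
\]
We bound the conditional drift of $\chi(X_t)$, where $\chi(X)=\min\{1,e^{\delta h-X}\}$.

Suppose that $X_t<\delta h$. A fixed set of $\lceil\delta h\rceil+K+1\le2\delta h$ members of $H$ is attacked in the next slot with probability at least $e^{-2\delta h\ell}=e^{-\eps h/6}$. In that case $\chi(X_{t+1})\le1/e$. The drift is at most $-e^{-\eps h/6}/2$.

Suppose that $\delta h\le X_t\le(1-\delta)h$. At least $\delta\kappa/\Delta$ members of $H$ are threatened. The number $Y$ of them that become abnormal satisfies $\E e^{-Y}\le e^{-\beta\delta\kappa/(2\Delta)}\le e^{-2K}$. Since $X_{t+1}\ge X_t+Y-K$, the drift is at most $-\chi(X_t)/2$.

Suppose that $X_t>(1-\delta)h$. Then $X_{t+1}\ge(1-2\delta)h$, and the drift is at most $e^{-(1-\eps/4)h}$.

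The drift is thus always at most $e^{-(1-\eps/4)h}$, and it is at most $-e^{-(1-\eps/2)h}/2$ when $X_t\le(1-\eps/2)h$. Its time average tends to zero because $\chi$ is bounded. The event $X_t\le(1-\eps/2)h$ therefore has frequency at most $2e^{-\eps h/4}\le2e^{-12/\eps}\le\eps/4$. Hence $r(H)\ge(1-\eps/2)(1-\eps/4)h$.
\end{IEEEproof}
\end{IEEEproof}

\section{The Survey-and-Trace Policy}\label{sec:policy}
In this section, we define the policy and bound its workload and its cost.

\subsection{Definition of the Policy}
The policy has a budget $K'$, an ordered \emph{defended set} $D\subseteq V$, a batch size $m$, and survey probabilities $p_v$ for $v\in D$. The \emph{width} $W$ is the largest number of edges of $G$ that leave a prefix of $D$, including $D$ itself. Let $D_j$ consist of the first $\min\{jm,|D|\}$ components of $D$, and let $L=\lceil|D|/m\rceil$. Let $b(v,t)$ be independent coins with means $p_v$.

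The policy keeps a \emph{stage} $j\in\{0,\ldots,L\}$, initially $0$. In slot $t$ it acts as follows.
\begin{enumerate}
\item \emph{Survey.} Probe each $v\in D_j$ with $b(v,t)=1$. Also probe the \emph{fence} $\{v\in D_{j+1}:\dist(v,V\setminus D_j)\le2\}$.
\item \emph{Trace.} Whenever a probe finds an abnormal component, probe its neighbors in $D_{j+1}$ that have not been probed in this slot.
\item \emph{Update.} If these steps require more than $K'$ probes, stop after $K'$ and return to stage $0$. We call this an \emph{overflow}. Otherwise move to stage $\min\{j+1,L\}$.
\end{enumerate}
Stage $L$ is normal operation. The earlier stages clean $D$ from an arbitrary state.

\subsection{Performance under the Hard Constraint}
Let $M\ge M_0=2304\Delta^4/\beta$, $\rho\in(0,1]$ and $z\in\mathbb R_+^V$. We use $p_v=\min\{1,Mz_v\}$. For a free cluster, put
\[
\psi_a=\one\{C_{a-1}\subseteq D\}\,e^{-Mz[a-1]/2},
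\]
so that $\psi_0=1$. We call $z$ \emph{admissible} if
\begin{align}
&z_v\le2\Delta z_w\ \text{ for adjacent }v,w,\qquad z_v\ge\rho\ \text{ for }v\in D,\label{eq:smooth}\\
&\sum_{u\in D}q_u\sum_{a\ge0}\E_u[\psi_a;\,v\in C_a\setminus C_{a-1}]\le z_v\ \text{ for }v\in D.\label{eq:flow}
\end{align}
Finally, define
\[
I_j=\{v\in D_j:p_v<1,\ \dist(v,V\setminus D_j)\ge3\},\qquad
f_v=1-(1-q_v)\prod_{w\in\Nc[v]\setminus D}(1-\beta_{wv})\quad(v\in D).
\]

\begin{theorem}\label{thm:policy}
Let $z$ be admissible, let $y>0$, and suppose that
\begin{equation}\label{eq:budget}
K'\ge(\Delta+1)\big(m+(\Delta+1)W+3Mz(V)+3y/\rho\big).
\end{equation}
Put $\eta=L(L+1)e^{-y}$. From any initial state, the survey-and-trace policy $\phi'$ satisfies
\begin{align}
\pi_v(\phi')&\le f_v+2|\Nc[v]\cap I_L|/M+\eta&&\text{for }v\in D,\label{eq:cost1}\\
\pi_v(\phi')&\le\sum_{u\in D}q_u\sum_{a\ge0}\E_u[\psi_a;\,v\in C_a]+\eta&&\text{for }v\in\Nc[I_L].\label{eq:cost2}
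\end{align}
\end{theorem}
\begin{IEEEproof}
We compare each stage $j$ with a stationary system. Extend $\xi$, $\omega$ and $b$ to all integer slots. A site $(v,t)$ is \emph{marked} if $v\notin I_j$ or $b(v,t)=1$. A \emph{source} is an attacked site whose component is in $\Nc[I_j]$. Its \emph{$j$-outbreak} $\gamma$ is its free cluster, followed up to and including the first slot in which it contains a marked site. The outbreak \emph{ends} in that slot.

Write $\gamma(t)$ for the \emph{layer} of components that $\gamma$ occupies in slot $t$, and $|\gamma|$ for the size of its last layer. The sites of all other layers form its \emph{body}. Bodies lie in $I_j$, and all layers lie in $\Nc[I_j]$. Outbreaks may overlap. An outbreak \emph{enters} $v$ in the first slot in which it contains $v$.

Let $\Pt$ be the law under which the coins on $I_j$ have means $p_v/2$. Under either $\P$ or $\Pt$, given the free cluster, an outbreak reaches age $a$ with probability at most $\psi_a$. By~\eqref{eq:flow}, under either law,
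\begin{equation}\label{eq:enter}
\E[\text{number of outbreaks entering }v\text{ in slot }t]\le z_v.
\end{equation}
An outbreak with $(v,t)$ in its body has found $v$ unmarked in every slot since it entered $v$. So for $v\in I_j$, under either law,
\begin{equation}\label{eq:body}
\E[\text{number of outbreaks with }(v,t)\text{ in their body}]\le z_v\sum_{n\ge1}(1-p_v/2)^n\le2/M.
\end{equation}
In particular, only finitely many outbreaks are present in a slot, almost surely.

\begin{lemma}\label{lem:couple}
If slot $t$ has stage $j$, then (a) $R_{t-1}\cap D_j$ is a union of body layers $\gamma(t-1)$ of $j$-outbreaks, and (b) $S_t\cap\Nc[I_j]$ is a union of layers $\gamma(t)$ of $j$-outbreaks.
\end{lemma}
\begin{IEEEproof}
Both sets are empty at stage $0$. Next, (a) implies (b). Indeed, $\Nc[v]\subseteq D_j$ for every $v\in\Nc[I_j]$. Hence $S_t\cap\Nc[I_j]$ consists of the successors of the layers in (a) and the sources in slot $t$.

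Suppose that (b) holds and that slot $t$ does not overflow. The surveyed components are exactly the marked members of $D_{j+1}$, so $R_t\cap D_{j+1}\subseteq I_j$. Each layer in (b) is connected, entirely abnormal, and contained in $D_{j+1}$. The policy therefore probes either all of it or none of it. Thus $R_t\cap D_{j+1}$ is the union of the unprobed layers, and these are body layers. They remain so at the next stage, because the sets $I_j$ increase with $j$. This proves (a) for slot $t+1$.
\end{IEEEproof}

Two outbreaks \emph{touch} if, in some slot, their layers intersect or are adjacent. Consider the classes of $j$-outbreaks connected by touching, and keep those with a member that ends in slot $t$. Let $U_{j,t}$ be the number of components that these classes occupy in slot $t$. The next lemma is the main estimate.

\begin{lemma}\label{lem:tail}
$\P\big(U_{j,t}>22z(V)+2y/\rho\big)\le e^{-y}$.
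\end{lemma}
\begin{IEEEproof}
\emph{Step 1: records and families.} To follow an outbreak, read the marks of its current layer in a fixed order and stop at the first marked site. If there is none, read the arrows of the layer and pass to the next one. A \emph{record} is a source together with a possible complete list of values read. It determines an outbreak, and we identify it with the event that the source and these values occur. Distinct records with the same source exclude each other.

A \emph{family} $\Fc$ is a finite set of records that can occur together and is connected by touching. It \emph{covers} the sites of its outbreaks. Let $k$ be the number of its records, and let $Z$ be the sum of $z_v$ over the sites $(v,\tau)$ in the union of their bodies. The family reads at most $k$ marked sites. Since $(1-p)/(1-p/2)\le e^{-p/2}$, we have
\begin{equation}\label{eq:tilt}
\P(\Fc)\le2^ke^{-MZ/2}\,\Pt(\Fc).
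\end{equation}
Define $\Phi(\Fc)=8^ke^{-MZ/4}\,\Pt(\Fc)$. In Steps 2 and 3 we prove that, for each record $\gamma$,
\begin{equation}\label{eq:rooted}
\sum_{\Fc\ni\gamma}\Phi(\Fc)\le8e\,\Pt(\gamma).
\end{equation}

\emph{Step 2: attaching one record.} Give $\Fc$ a \emph{side port} of weight $64z(\Nc[w])/\beta$ at each covered site $(w,\tau)$. Give it also a \emph{source port} of weight $128/M$ at each of its sources. Consider a record $\gamma\notin\Fc$ that can occur together with $\Fc$. We say that $\gamma$ \emph{fits} a port at $(w,\tau)$ if it touches a member of $\Fc$, none of its sites before slot $\tau$ is covered, and the following holds.
\begin{itemize}
\item For a side port, there is $v\in\Nc[w]$ such that either $(v,\tau)$ is the source of $\gamma$, or $\gamma(\tau-1)$ is a body layer that is adjacent to $v$ and does not contain $v$.
\item For a source port, $(w,\tau-1)$ is in the body of $\gamma$.
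\end{itemize}

Every such $\gamma$ that touches a member of $\Fc$ fits some port. To see this, let $\tau$ be the first slot in which $\gamma(\tau)$ is within distance $1$ of some $w$ with $(w,\tau)$ covered. If $\gamma$ starts in slot $\tau$, it fits the side port at $(w,\tau)$. Otherwise $\gamma(\tau-1)$ is a body layer within distance $2$ of $w$. If it does not contain $w$, then $\gamma$ again fits this side port. If it contains $w$, then no member of $\Nc[w]$ is covered in slot $\tau-1$. So $(w,\tau)$ is a source of $\Fc$, and $\gamma$ fits its source port.

For a port of weight $\mu$, we claim that
\begin{equation}\label{eq:fit}
\sum_{\gamma\text{ fits}}\Pt(\gamma\mid\Fc)\le\mu/64.
\end{equation}
Group the fitting records by their source and the values that they read before slot $\tau$. None of these variables is fixed by $\Fc$. Each group thus contributes at most the unconditional probability of these values. The sum is therefore at most the expected number, under $\Pt$, of outbreaks with the property listed for the port. For a source port, \eqref{eq:body} applies. For a side port, each outbreak counted for $v$ enters $v$ in slot $\tau$ with conditional probability at least $\beta$, and~\eqref{eq:enter} applies. This proves~\eqref{eq:fit}.

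We next bound the ports created by adding $\gamma$. By~\eqref{eq:smooth}, $z(\Nc[w])\le3\Delta^2z_w$ for all $w$, and $z_w\le2\Delta/M$ on $\Nc[I_j]$. The ports at any one site thus have total weight at most $512\Delta^3/(\beta M)\le1$. A newly covered site other than the source is reached in one step from a body site of $\gamma$. That body site is not in a body of $\Fc$, since the successors of those sites are already covered. The side ports at the successors of a body site $(v,\tau)$ weigh at most $576\Delta^4z_v/\beta\le Mz_v/4$. Hence the total weight $\mu_{\rm new}$ of the new ports is at most $1$ plus $M/4$ times the increase in $Z$. It follows that
\begin{equation}\label{eq:add}
\Phi(\Fc\cup\{\gamma\})\,e^{\mu_{\rm new}}\le8e\,\Phi(\Fc)\,\Pt(\gamma\mid\Fc).
\end{equation}
This also holds for $\Fc=\emptyset$, with $\Phi(\emptyset)=1$.

\emph{Step 3: summing over families.} Start with a family $\Fc$ and a list $Q$ of its ports, of total weight $\mu(Q)$. A \emph{move} either deletes the first port of $Q$, or adds a record that fits this port and appends the new ports to $Q$. A \emph{run} is a sequence of moves that ends with $Q$ empty.

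We claim that the sum of $\Phi$ of the final family, over runs of at most $n$ moves, is at most $\Phi(\Fc)e^{\mu(Q)}$. This is clear if $Q$ is empty or $n=0$. Otherwise let $\mu\le1$ be the weight of the first port. By induction on $n$, runs that begin by deleting it contribute at most $\Phi(\Fc)e^{\mu(Q)-\mu}$. By induction, \eqref{eq:fit} and~\eqref{eq:add}, the other runs contribute at most $(e\mu/8)\Phi(\Fc)e^{\mu(Q)}$. The claim follows from $e^{-\mu}+e\mu/8\le1$.

Every family $\Gc\ni\gamma$ is the result of a run that starts from $\{\gamma\}$ and all its ports. Add a record of $\Gc$ whenever one fits the first port, and delete the port otherwise. If the final family were smaller than $\Gc$, some remaining record would touch it and so fit one of its ports. That record already fitted the port when it was deleted, provided we relax fitting by dropping the requirement of touching. We therefore allow moves under this relaxed notion. Neither~\eqref{eq:fit}, \eqref{eq:add} nor the induction uses touching or connectedness, so the bound on runs is unchanged. Applying it with~\eqref{eq:add} for $\Fc=\emptyset$ proves~\eqref{eq:rooted}.

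\emph{Step 4: the exponential moment.} Let $n(\Fc)$ be the number of components that $\Fc$ covers in slot $t$. Then $n(\Fc)\le\sum_{\gamma\in\Fc}|\gamma|$. There are at most $Z/\rho$ body sites, so also $n(\Fc)\le k+(\Delta+1)Z/\rho$. Using~\eqref{eq:tilt}, $e^s-1\le se^s$ and $k4^k\le8^k$, we obtain
\[
\P(\Fc)\big(e^{\rho n(\Fc)/2}-1\big)\le\frac{\rho}{2k}\,\Phi(\Fc)\sum_{\gamma\in\Fc}|\gamma|.
\]
Let $\Lambda$ be the sum of the left side over the families with a record that ends in slot $t$. The right side is invariant under time shifts, and at most $k$ shifts of a family appear in this sum. For each $\gamma\in\Fc$, exactly one shift makes $\gamma$ start in slot $0$. Hence
\[
\Lambda\le\frac\rho2\sum_{\gamma\text{ starts at }0}|\gamma|\sum_{\Fc\ni\gamma}\Phi(\Fc)
\le4e\rho\sum_{\gamma\text{ starts at }0}|\gamma|\,\Pt(\gamma)\le11\rho\,z(V).
\]
The last sum is the expected number of entrances per slot, which is at most $z(V)$ by~\eqref{eq:enter}.

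From each class counted in $U_{j,t}$, choose a family $\Fc_i$ that contains all members present in slot $t$. These families cover disjoint sets of sites, and
\[
e^{\rho U_{j,t}/2}=\prod_i\Big(1+\big(e^{\rho n(\Fc_i)/2}-1\big)\Big).
\]
Expand the product, and enlarge the sum to all collections of occurring families that appear in $\Lambda$ and cover disjoint sets of sites. Such families read disjoint variables and are independent. Thus $\E e^{\rho U_{j,t}/2}\le e^\Lambda$, and Markov's inequality proves the lemma.
\end{IEEEproof}

We now bound the probability of an overflow. Let slot $t$ have stage $j$, and let $B_t$ be the surveyed set. An unsurveyed abnormal component reached by the trace is joined to a surveyed abnormal one through unsurveyed abnormal components. Unsurveyed members of $D_{j+1}$ lie in $I_j$, so the whole path lies in $S_t\cap\Nc[I_j]$. By Lemma~\ref{lem:couple}(b), the path is covered by a chain of touching outbreaks, and the last of them ends in slot $t$. The slot therefore requires at most $(\Delta+1)(|B_t|+U_{j,t})$ probes.

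The fence has at most $m+(\Delta+1)W$ members. By the exponential Markov inequality, $\sum_{v\in D}b(v,t)$ exceeds $2Mz(V)+y$ with probability at most $e^{-y}$. Also $U_{0,t}=0$. Lemma~\ref{lem:tail}, a union bound over $j=1,\ldots,L$, and~\eqref{eq:budget} show that each slot overflows with probability at most $(L+1)e^{-y}$.

A slot $t>L$ has stage $L$ unless one of the previous $L$ slots overflowed, which has probability at most $\eta$. At stage $L$, Lemma~\ref{lem:couple}(b) gives~\eqref{eq:cost2}. For~\eqref{eq:cost1}, note that $v\in S_t$ requires an attack on $v$, an open arrow from outside $D$, or a member of $\Nc[v]$ in $R_{t-1}\cap D$. The first two events together have probability $f_v$. The third is bounded by Lemma~\ref{lem:couple}(a) and~\eqref{eq:body}.
\end{IEEEproof}

\section{Near-Optimality in General Networks}\label{sec:main}
In this section, we turn a feasible point of the relaxation into a survey-and-trace policy, and then show how to compute one.

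\subsection{Comparison with an Arbitrary Policy}
\begin{theorem}\label{thm:main}
For every policy $\phi$ with budget $K$, there is a survey-and-trace policy $\phi'$ with budget
\begin{equation}\label{eq:main}
K'=O\big(K\ell^2+\ell\min\{1/q,\sqrt N\}\big)
\end{equation}
such that $\pi_v(\phi')\le(1+\eps)\pi_v(\phi)$ for all $v\in V$, and $J(\phi')\le(1+\eps)J(\phi)$.
\end{theorem}
\begin{IEEEproof}
Let $(x,r,\pi)$ be any feasible point. We construct $\phi'$ with $\pi_v(\phi')\le(1+6\eps)\pi_v$ for all $v$. The result then follows from Theorem~\ref{thm:relax} after rescaling $\eps$.

\emph{The defended set.} Let $D$ consist of the $v$ for which $r_v$ is at most a threshold in $[1-2\eps,1-\eps]$. By (R2), a uniformly random threshold cuts an edge with $r_v\le r_w$ with probability at most $x_v/(\beta\eps)$. We can thus choose it so that $e(D,V\setminus D)\le\Delta K/(\beta\eps)$. Again by (R2),
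\begin{equation}\label{eq:D}
q_u\le x_u/\eps\ \ (u\in D),\qquad \sum_{u\in D}q_u\le K/\eps,\qquad |D|\le K/(\eps q).
\end{equation}

By (R6), no subset of $D$ is a core. Every $H\subseteq D$ with $|H|>K$ therefore has a nonempty subset $A$ with $|A|\le|H|/2$ and $e(A,H\setminus A)<\kappa|A|/|H|$. Split $D$ recursively in this way, and order it so that every part is an interval.

A prefix ends in a final part $H_n$, with ancestors $D=H_0\supset\cdots\supset H_{n-1}$. An edge within $D$ that leaves the prefix either lies in $H_n$ or was cut when some $H_i$ was split. That split cuts at most $\kappa(1-|H_{i+1}|/|H_i|)$ edges. This is at most $\kappa$, and at most $\kappa\ln(|H_i|/|H_{i+1}|)$. We use the first bound for the last split and the second for the others. Since all split parts have more than $K$ members,
\[
W\le\kappa\Big(1+\ln\frac1{\eps q}\Big)+\Delta K+\frac{\Delta K}{\beta\eps}=O(K\ell^2).
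\]
Take $m=K$. Then $L\le1+1/(\eps q)$, and we can choose $y=O(\ell)$ so that $\eta\le\eps q$.

\emph{The survey rates.} Put $\rho=\max\{q,N^{-1/2}\}$, $\theta=\eps\beta/6$ and $\zeta=\eps^2q^2/(\Delta+1)$. Define
\begin{align}
o_v&=\zeta\sum_{u\in D}q_u\sum_{a\ge1}\E_u[e^{-\rho\nu_a};\,v\in C_a],\nonumber\\
z_v&=\sum_w(2\Delta)^{-\dist(v,w)}\Big(\frac{3x_w}{\eps}+\rho\one\{w\in D\}+\frac{o_w}{\eps q}\Big),\label{eq:z}\\
M&=M_0+\frac{2\Delta}\theta+\frac{2(\Delta+1)}{\eps^2}+\frac{6\Delta}\theta\ln\frac1\zeta=O(\ell).\nonumber
\end{align}
The term $o_v$ will account for clusters that survive a large exposure. By~\eqref{eq:vol} and~\eqref{eq:D}, $o(V)\le\eps qK$. Also $\rho|D|\le K/\eps+1/\rho$. Since $\sum_v(2\Delta)^{-\dist(v,w)}\le2$, we get $z(V)=O(K+1/\rho)$. A budget of the form~\eqref{eq:main} thus satisfies~\eqref{eq:budget}.

Condition~\eqref{eq:smooth} holds by construction. We check~\eqref{eq:flow}. Let $a\ge1$. Each member of $C_a$ is within distance $1$ of $C_{a-1}$, so $x(C_a)\le2\Delta z(C_{a-1})$. Hence $x[a]\le3\Delta z[a-1]$. If $C_{a-1}\subseteq D$, then also $z[a-1]\ge\rho\nu_a$. By the choice of $M$,
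\begin{equation}\label{eq:split}
\psi_a\le\one\{x[a]\le\theta\}+\zeta e^{-\rho\nu_a}.
\end{equation}
If $u\in D$ and $x[a]\le\theta$, then $g_a\ge\eps/2$. By (R5), the left side of~\eqref{eq:flow} is at most $q_v+2x_v/\eps+o_v$. This is at most $z_v$ by~\eqref{eq:D}. So Theorem~\ref{thm:policy} applies.

\emph{The cost.} We use $1/(1-2\eps)\le1+4\eps$ and $q\le\pi_v$, the latter by (R3). If $v\notin D$, then $\pi_v\ge r_v>1-2\eps$, and there is nothing to prove.

Let $v\in D$. Applying (R3) with the neighbors outside $D$ listed first gives $(1-2\eps)f_v\le\pi_v$. Suppose that $v\notin\Nc[I_L]$ or $r_v\ge\eps$. The middle term in~\eqref{eq:cost1} is zero in the first case and at most $\eps^2\le\eps\pi_v$ in the second. The desired bound follows.

It remains to treat $v\in\Nc[I_L]$ with $r_v<\eps$. Here $z_v\le2\Delta/M\le\theta$, so~\eqref{eq:z} gives $x_v\le\theta$ and $o_v\le\eps q$. By~\eqref{eq:cost2} and~\eqref{eq:split},
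\[
\pi_v(\phi')\le\sum_{u\in D}q_u\sum_{a\ge0}\P_u(v\in C_a,\ x[a]\le\theta)+2\eps q.
\]
On the event in this sum, adding (R2) along a simple path from $u$ to $v$ in $C_a$ gives $r_u\le r_v+\theta/\beta$. Hence $g_a\ge1-\eps-4\theta/\beta\ge1-2\eps$. By (R4), the sum is at most $(1+4\eps)\pi_v$. This completes the proof.
\end{IEEEproof}

\subsection{Computing the Policy}
We use two known algorithms. The first finds in polynomial time a nonempty $A\subset H$ with $|A|\le|H|/2$ whose ratio $e(A,H\setminus A)/|A|$ is within a factor $\sigma=O(\log N)$ of the minimum~\cite{LR}. The second is the ellipsoid method, which decides whether a rational polytope with inequalities of polynomial size is empty, using polynomial time and calls to a separation oracle~\cite{GLS}.

\begin{theorem}\label{thm:alg}
Fix $\Delta$, $\beta$ and $\eps$. For rational data, a randomized algorithm with running time polynomial in the input length and $1/q$ returns, with probability at least $2/3$, a survey-and-trace policy $\phi'$ with $J(\phi')\le(1+\eps)J^*(K)$. Its budget is $O(\log N)$ times~\eqref{eq:main}.
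\end{theorem}
\begin{IEEEproof}
Adding $1/N$ to every $x_v$ preserves (R2)--(R6). We may thus require $x_v\ge1/N$ if we replace (R1) by $x(V)\le K+1$. Then $g_a=0$ for $a\ge N$.

A sample consists of one free cluster from each $u$, followed up to age $N$. It gives unbiased estimates of the left sides of (R4) and (R5). These estimates lie in $[0,N^2]$ and are $O(N^4)$-Lipschitz in $(x,r)$ for the maximum norm. Apply Hoeffding's inequality on a grid of $(N/q)^{O(N)}$ points. With polynomially many samples, all averages are accurate to $\eps q/2$, uniformly in $(x,r)$, with probability at least $2/3$. Assume this event.

Impose the sampled constraints with slack $\eps q/2$. With bounded auxiliary variables for the positive parts, we obtain a linear program whose size is polynomial apart from (R6). Its minimum of $\sum_vc_v\pi_v$ is at most $J^*(K)$. Its points satisfy (R4) and (R5) with slack $\eps q$.

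Add a target bound on $\sum_vc_v\pi_v$ and run the ellipsoid method. When a candidate satisfies all constraints other than (R6), form $D$ and split it recursively, accepting a split if its ratio is below $\sigma\kappa/|H|$. If a split is rejected, then $H$ is a core contained in $D$, and we return its violated constraint (R6). If all splits are accepted, we stop with an ordering of width $O(K\ell^2\log N)$. The run must stop in this way if the target is at least $J^*(K)$. Trying targets that increase from $q\sum_vc_v$ by factors of $1+\eps$ gives a point of cost at most $(1+\eps)J^*(K)$.

We round this point as in Theorem~\ref{thm:main}, where (R6) was used only for the ordering. To avoid computing $o$, multiply $\zeta$ by $\rho/(2K)$. Then $o_v\le\eps q\rho$ for all $v$, and $M=O(\ell+\log N)$. Replace the last two terms in~\eqref{eq:z} by $3\rho\one\{w\in D\}$. The slack in (R5) adds at most $2q\le2\rho$ to the left side of~\eqref{eq:flow}, so $z$ is still admissible. The slack in (R4) adds at most $2\eps q\le2\eps\pi_v$ to the bound on $\pi_v(\phi')$. Rescaling $\eps$ finishes the proof.
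\end{IEEEproof}

\section{Homogeneous Networks}\label{sec:hom}
In this section, $G$ is vertex-transitive, $q_v=q$, $\beta_{vw}=\beta$ and $c_v=1$. The \emph{uniform policy} with budget $K'\le N$ is the survey-and-trace policy with $D=V$, an ordering of minimum width, and
\[
p_v=p=\frac{K'}{8(\Delta+1)N},\qquad m=\lceil pN\rceil.
\]
It depends on neither $q$ nor $\beta$. The next theorem shows that the robustness found in~\cite{LZ} for identical components survives spreading.

\begin{theorem}\label{thm:hom}
If $K'$ is at least a sufficiently large constant times $K\ell^2+\ell\min\{1/q,\sqrt N\}$, then the uniform policy with budget $K'$ has cost at most $(1+\eps)J^*(K)$.
\end{theorem}
\begin{IEEEproof}
By convexity, averaging a feasible point over the automorphisms of $G$ gives a feasible point of the same cost with $x$, $r$ and $\pi$ constant. In the proof of Theorem~\ref{thm:main}, we then have $D=\emptyset$ or $D=V$. If $D=\emptyset$, every policy meets the required bound.

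If $D=V$, then $z$ is constant. The proof remains valid if we increase $M$ and $m$ or use an ordering of smaller width, as long as~\eqref{eq:budget} holds. Take $M=pN/z(V)$ and $m=\lceil pN\rceil$, which are increases when the constant is large. The right side of~\eqref{eq:budget} becomes $K'/2+O(K\ell^2+\ell/\rho)\le K'$.
\end{IEEEproof}

On lattices, the logarithmic factors can be removed. We call a policy \emph{oblivious} if the set that it probes in each slot does not depend on its observations. When $K$ divides $N$, the queue form of the Whittle index policy in~\cite{LZ} visits fixed batches cyclically, so it is oblivious.

\begin{theorem}\label{thm:torus}
Let $G$ be the torus $(\mathbb Z/n\mathbb Z)^d$, and let $K=\lfloor\alpha N\rfloor$ with $0<\alpha\le1$. There are constants $\alpha_1,\alpha_2>0$, depending only on $d$ and $\beta$, such that the following hold for each $q$ and $\alpha$ and all large $n$.
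\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_1q^{(d+1)/(2d+1)}$, then $J^*(K)\ge N/2$.
\item[(b)] If $\alpha\ge\alpha_2q^{(d+1)/(2d+1)}$, then $J^*(K)=\Theta(Nq/\alpha)$. The uniform policy with the same budget $K$ attains this order.
\item[(c)] If $\alpha\le\alpha_1q^{1/(d+1)}$, then every oblivious policy has cost at least $N/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Always $|C_a|\le(2a+1)^d$. Along a fixed shortest path, a cluster advances with probability at least $\beta$ per slot. By a Chernoff bound, $C_a$ contains the ball of radius $\beta a/2$ except with probability at most $(a+1)^de^{-\beta a/8}$. Applying this at ages $a$ and $\lfloor a/2\rfloor$, we find a constant $\lambda>0$ such that, for $a\le n$,
\begin{equation}\label{eq:shape}
\E|C_a|\ge\lambda(a+1)^d,\qquad \P(\nu_a<\lambda a^{d+1})=O(e^{-\lambda a}).
\end{equation}

We first prove the lower bounds. Take a constant feasible point with $\pi\le1/2$. Then $x\le\alpha$ and $r\le1/2$. Suppose that $\alpha\le\beta/12$, and let $a_0$ be the largest integer with $\alpha(a_0+1)(2a_0+1)^d\le\beta/12$. Then $a_0+1=\Theta(\alpha^{-1/(d+1)})$, and $g_a\ge1/4$ for $a\le a_0$. Summing (R5) and (R4) over $v$ gives
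\[
\alpha\ge\frac q4\E|C_{a_0}|=\Omega\big(q\alpha^{-d/(d+1)}\big),\qquad
\pi\ge\frac q4\sum_{a\le a_0}\E|C_a|=\Omega(q/\alpha).
\]
The first inequality proves (a). The second proves the lower bound in (b). In the remaining cases, $\pi>1/2$ or $\alpha>\beta/12$, that bound follows from $\alpha\ge q$ or from $\pi\ge q$, respectively.

For the upper bound, apply Theorem~\ref{thm:policy} to the uniform policy with $M=M_0$ and $z_v=\rho=p/M_0=\Theta(\alpha)$. Here $\psi_a$ decreases with $a$, and $\psi_a\le e^{-\rho\nu_a}\le e^{-\rho a}$. Summation by parts, using $|C_a|\le(2a+1)^d$, bounds the left side of~\eqref{eq:flow} by
\[
O(q)\sum_{a\ge0}(a+1)^{d-1}\E\psi_a=O\big(q\rho^{-d/(d+1)}\big).
\]
For $a\le n$ we used $\E\psi_a\le e^{-\lambda\rho a^{d+1}}+O(e^{-\lambda a})$. The sum over $a>n$ tends to zero as $n$ grows. Hence $z$ is admissible if $\alpha_2$ is large.

The lexicographic ordering has width $O(n^{d-1})$. With $y=\sqrt N$, the right side of~\eqref{eq:budget} is $K/2+o(N)$, and $\eta\to0$. Since $I_L=V$, \eqref{eq:cost2} and~\eqref{eq:vol} give $\pi_v(\phi')\le q(1+(\Delta+1)/\rho)+o(1)$. This proves (b).

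For (c), condition on the schedule and put $a_1=\lfloor1/(20\alpha)\rfloor$. For a site $(v,t)$, consider the sites $(u,s)$ with $t-a_1<s\le t$ whose free cluster contains $v$ in slot $t$. By time reversal, their number has the law of $\nu_{a_1}$. If $\alpha_1$ is small, then by~\eqref{eq:shape} there are at least $6/q$ of them with probability at least $0.9$. For each, use a shift-invariant rule to choose a path of at most $a_1$ sites along which its cluster reaches $(v,t)$.

Now draw $(v,t)$ uniformly over a long horizon. The arrows seen from $(v,t)$ are independent of its position. Given these arrows, each path meets a probed site with probability at most $\alpha a_1+o(1)\le1/20+o(1)$. With probability at least $0.9-o(1)$, at least half of the paths are therefore unprobed. If there are at least $3/q$ unprobed paths, one of them starts at an attacked site with probability at least $1-e^{-3}$. Thus $v\in S_t$ with probability at least $0.75-o(1)$, which proves (c).
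\end{IEEEproof}

For small $q$, a constant-factor change in the budget thus moves the optimal abnormal fraction from at least $1/2$ to $\Theta(q^{d/(2d+1)})$. Oblivious policies still fail at the larger budget, since $(d+1)/(2d+1)>1/(d+1)$.

\section{Conclusion}
We studied intrusion detection with hidden states, a hard probing budget, and intrusions that spread between components. A convex relaxation bounds all adaptive policies, and random surveys with tracing attain this bound up to a factor $1+\eps$, given the budget~\eqref{eq:main}. The result assumes memoryless external attacks, error-free probes that can be issued sequentially within a slot, bounded degrees, and spreading probabilities bounded away from zero. We do not know whether the factor $\ell^2$ and the additive term in~\eqref{eq:main} can be reduced on general graphs. It also remains open to combine spreading with the general non-Markovian attack processes of~\cite{LZ}.

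\end{document}
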